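# On the Limits of Smooth Secant Updates for Sparse Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quasi-Newton methods with unit steps in which a sparse matrix is updated from the latest step alone, by a smooth, scale-invariant secant rule. Suppose the sparsity pattern contains the diagonal, is symmetric and connected, and has no full column. It is shown that every such method, on every system with a nonsingular Lipschitz Jacobian of that pattern, has worst-case error at least $\exp(-O(k\log k))$ after $k$ steps. On linear systems with these patterns, Schubert's method is therefore optimal in the class, up to a constant factor in the number of steps. For Schubert's method all patterns are classified. It keeps the $2n$-step termination and local $2n$-step quadratic convergence of Broyden's method if every irreducible diagonal block is full. Otherwise it has runs of R-order one on some linear system.

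## 1. Introduction

Let $F(x)=0$ be a system of $n$ equations in $n$ unknowns, with a solution $x^*$ at which $A=F'(x^*)$ is nonsingular. A secant method with unit steps computes

$$B_kp_k=-F(x_k),\qquad x_{k+1}=x_k+p_k, \tag{1.1}$$

and revises its approximation to the Jacobian by a rule

$$B_{k+1}=U(B_k,p_k,y_k),\qquad y_k=F(x_{k+1})-F(x_k). \tag{1.2}$$

The rule of Broyden [2] adds a matrix of rank one and destroys sparsity. Schubert [14] gave a sparse version. Its local convergence was established by Broyden [3], and its Q-superlinear convergence by Lam [9] and Marwil [12]. For linear systems Lam also proved that the errors $\epsilon_k=\|x_k-x^*\|$ satisfy

$$\epsilon_k\le (K/k^{1/2})^k\epsilon_0,\qquad K=\alpha\phi_0/(1-\alpha\phi_0), \tag{1.3}$$

where $\alpha=\|A^{-1}\|_F$, $\phi_0=\|B_0-A\|_F$ and $\alpha\phi_0<1$. Other sparse updates followed [6], [7], and bounds of the form (1.3) are now known for the dense method on nonlinear systems [10].

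These results suggest that sparsity can be kept with no loss of speed. The dense method, however, is far faster than (1.3). Gay [8] proved that it solves a linear system in $2n$ steps, and that on nonlinear systems it converges locally with $\epsilon_{k+2n}\le C\epsilon_k^2$; see also O'Leary [13]. One is led to ask whether Schubert's update, or any other sparse update, does the same.

We show that for the usual patterns no smooth, scale-invariant rule (1.2) does. The main result, Theorem 2.6, concerns patterns which contain the diagonal and a symmetric spanning tree and have no full column, such as the tridiagonal pattern with $n\ge4$. For **every** such rule and **every** system satisfying Lam's hypotheses, the worst-case value of $\epsilon_k/\epsilon_0$ is at least $(c/k^2)^k$. Apart from one explicitly described degenerate case, it is at least $(c/k)^k$, and there are convergent runs of R-order one.

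We also prove a converse of Gay's theorem for rational updates on irreducible patterns: termination fails from almost every start unless the correction has rank one to first order (Theorem 2.3). Finally, we determine all patterns on which Schubert's method retains Gay's two properties (Theorem 2.8).

Slow runs of dense methods have been obtained by constructing special functions, as in the recent example of Q-order one for BFGS by Liu, Li and Wen [11]. In Theorem 2.6 the function and the update are both given, and only the start is chosen. Methods which store several earlier steps, such as that of Carlsson and Cary [5], are not of the form (1.2) and are not covered.

## 2. Main Results

A *pattern* is a set of matrix positions which includes the diagonal. For a nonsingular Jacobian this can always be arranged by reordering the equations. Let $\mathcal S$ be the space of matrices vanishing outside the pattern; we assume $A,B_0\in\mathcal S$. A column or block is *full* if all its positions are in the pattern. The pattern is *irreducible* if its directed graph is strongly connected. We write $u_j$ for the $j$th unit vector, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean and induced norms, and $\|\cdot\|_F$ for the Frobenius norm. "Generic" means outside a proper algebraic subset.

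A *secant update* is a map $U$, from a set of triples $(B,p,y)\in\mathcal S\times\mathbb R^n\times\mathbb R^n$ into $\mathcal S$, such that for $p\ne0$

$$U(B,p,y)p=y,\qquad U(B,p,Bp)=B,\qquad U(B,sp,sy)=U(B,p,y)\quad(s\ne0). \tag{2.1}$$

It is *smooth at* $(A,p)$, where $p\neq0$, if it is defined and of class $C^2$ near $(A,p,Ap)$. It is *rational at* $(A,p)$ if $U=P/Q$ wherever $Q\ne0$, where the entries of $P$ and the scalar $Q$ are polynomials, homogeneous in $(p,y)$, and $Q(A,p,Ap)\ne0$.

Let $S_j$ be the diagonal projection onto the positions allowed in row $j$. Schubert's update is

$$U(B,p,y)=B+\sum_{j:\,S_jp\ne0}u_ju_j^T(y-Bp)\frac{p^TS_j}{p^TS_jp}. \tag{2.2}$$

It is rational, and hence smooth, at $(A,p)$ whenever $p$ has no zero entry. So is the least-change update [7] for any fixed inner product on $\mathcal S$.

For a smooth update put $\Phi(B,v,r,t)=\int_0^1\partial_yU(B,v,Bv-\tau tr)[r]\,d\tau$. This function has values in $\mathcal S$ and is $C^1$ near $(A,p,r,0)$ for each $r$. By (2.1),

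$$U(B,v,Bv-tr)=B-t\,\Phi(B,v,r,t),\qquad \Phi(B,v,r,t)v=r. \tag{2.3}$$

We begin with linear systems $F(x)=A(x-x^*)$, for which the following is known.

**THEOREM 2.1** (Gay [8]). *Let $F$ be linear and let $B_{k+1}=B_k+(y_k-B_kp_k)c_k^T$, where $c_k^Tp_k=1$. If the $B_k$ are nonsingular, then* (1.1) *reaches $x^*$ in at most $2n$ steps.*

Our converse is proved by running the iteration backwards. This requires a nonzero root of a certain determinant.

**LEMMA 2.2.** *Let the pattern be irreducible. Suppose that $M\in\mathcal S$ has rank at least two, and that $p$ and $r=Mp$ have no zero entries. Then there is $E\in\mathcal S$ of rank $n-1$, with $Ep=0$, such that $\det(E+tM)$ is a nonzero polynomial in $t$ with a nonzero complex root.*

*Proof.* By scaling rows and columns, we may take $p=r=\mathbf 1$. Let $H\in\mathcal S$ have zero row sums and the entry $-1$ in every allowed off-diagonal position. By the Perron–Frobenius theorem, its rows $h_1,\dots,h_n$ satisfy just one linear relation, and all the coefficients of that relation are positive. Thus any $n-1$ of them form a basis of $\mathbf 1^\perp$.

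Let $m_i$ be the rows of $M$. Let $\Delta_I$ be the determinant whose $i$th row is $m_i$ for $i\in I$ and $h_i$ otherwise. For $E=\operatorname{diag}(\gamma)H$,

$$\det(E+tM)=\sum_I t^{|I|}\Delta_I\prod_{i\notin I}\gamma_i .$$

Each $\Delta_{\{i\}}$ is nonzero, because $m_i\mathbf 1=1$. If also $\Delta_I\ne0$ for some $|I|\ge2$, then for generic $\gamma$ the polynomial has at least two nonzero coefficients, and the lemma follows.

Suppose instead that $\Delta_I=0$ whenever $|I|\ge2$. Divide the indices into classes according to equality of the rows $m_i$. There are $s\ge2$ classes, and the differences $m_j-m_i$ span a space $W$ of dimension at most $s-1$. Fix a class $I$ and an index $i\in I$, and write

$$m_j-m_i=\sum_{l\ne i}Z_{jl}h_l\qquad(j\ne i).$$

Since $\Delta_{\{i\}\cup J}=\Delta_{\{i\}}\det Z_{JJ}$ for $i\notin J$, every principal minor of $Z$ vanishes. The directed graph of $Z$ therefore has no cycle or loop, as a shortest one would give a nonzero principal minor. Hence some $j\notin I$ has $Z_{jl}=0$ for all $l\notin I$.

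It follows that $W_I=W\cap\operatorname{span}\{h_l:l\in I\}$ contains a nonzero vector whose coefficient of $h_i$ is zero. This is true for each $i\in I$, and the $h_l$ with $l\in I$ are independent, so $\dim W_I\ge2$. Since there is only one relation among all the $h_l$, we obtain $\dim W\ge2s-1$, a contradiction. ∎

**THEOREM 2.3.** *Let the pattern be irreducible, let $F$ be linear, and let $U$ be rational at $(A,p)$. Suppose $\Phi(A,p,r,0)$ has rank at least two for some $r$; this is automatic if no column is full. Then for almost every $(B_0,x_0)\in\mathcal S\times\mathbb R^n$, the iteration* (1.1), (1.2) *is defined for all $k$ and never reaches $x^*$.*

*Proof.* Put $M=\Phi(A,p,r,0)$. If $r$ has no zero entry and $M$ has rank one, then $M=rc^T$ by (2.3), and some column is full. This proves the assertion about columns.

For the main assertion, a small perturbation allows us to assume that $p$ and $r$ have no zero entries. We work over $\mathbb C$, where (2.1) and (2.3) remain valid. With $e=x-x^*$, one iteration is the map

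$$\Psi(B,e)=(U(B,v,Av),\,e+v),\qquad v=-B^{-1}Ae.$$

It is regular on the Zariski open set $\mathcal D_0$ where $e\ne0$, $\det B\ne0$ and $Q(B,v,Av)\ne0$. By the secant equation its values lie in

$$Y=\{(B,e):\det(B-A)=0\}.$$

This variety is irreducible. Indeed, by a theorem of Frobenius, the determinant is an irreducible polynomial on $\mathcal S$ when the pattern is irreducible and contains the diagonal [1, Chapter 9].

We claim that $\Psi(\mathcal D_0\cap Y)$ is Zariski dense in $Y$. Take $E$ and a root $t_0\ne0$ from Lemma 2.2. By the implicit function theorem, the equation

$$Z=E'+t\,\Phi(A+\theta Z,p',r',\theta t)$$

defines $Z\in\mathcal S$ holomorphically for $(t,\theta,E',p',r')$ near $(t_0,0,E,p,r)$. When the last four variables have their central values, $Z=E+tM$. By Hurwitz's theorem, for all nearby values of these four variables, $\det Z$ has a zero $t\ne0$ near $t_0$.

Fix a small $\theta\ne0$, suppose $E'p'=0$, and take such a zero. Put

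$$B=A+\theta Z,\qquad e=-A^{-1}Bp'/(\theta t).$$

Then $(B,e)\in\mathcal D_0\cap Y$, the step is $p'/(\theta t)$, and $Bp'=Ap'+\theta tr'$. From (2.3),

$$\Psi(B,e)=(A+\theta E',-A^{-1}r').$$

As $E$ has rank $n-1$, every point of $Y$ near $(A+\theta E,-A^{-1}r)$ is of this form. The claim follows from the irreducibility of $Y$.

Now let $\mathcal D_{k+1}=\mathcal D_0\cap\Psi^{-1}(\mathcal D_k)$. These sets are Zariski open, and by the claim and induction each of them meets $Y$. In particular each is nonempty, so almost every real start belongs to all of them. ∎

If column $l$ is full, the update $B+(y-Bp)u_l^T/u_l^Tp$ preserves the pattern and falls under Theorem 2.1. Thus the condition on columns cannot be dropped, here or in Theorem 2.6.

We turn to rates of convergence, and allow $F$ to be nonlinear. As in [9], we assume:

(a) $F$ is differentiable on an open convex neighborhood of $x^*$, and $F'(x)\in\mathcal S$ there.

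(b) $F(x^*)=0$ and $A=F'(x^*)$ is nonsingular.

(c) $\|F'(x)-A\|\le L\|x-x^*\|$ for a constant $L$.

A *$\phi$-start* is a pair $(x_0,B_0)$ with $0<\epsilon_0\le\phi$ and $\|B_0-A\|_F\le\phi$. For $U$ smooth at $(A,p)$, write

$$M(B)=\Phi(B,p,Ap,0).$$

A *chain* is a triple $(E,q,w)$, where $E\in\mathcal S$ has rank $n-1$ and

$$Ep=0,\qquad Eq=Ap,\qquad w^TE=0,\qquad w^TAq=1. \tag{2.4}$$

Note that $w^TAp=0$. A chain gives rise to runs whose steps are all nearly parallel to $p$, so that the update learns very little from them. The number $w^TMq$ controls how fast the error ratios decay along such a run. It is zero for an update of rank one.

The next lemma constructs these runs by a fixed point argument of Lyapunov–Perron type.

**LEMMA 2.4.** *Let $F$ satisfy* (a)–(c)*, let $U$ be smooth at $(A,p)$, and let $\mathcal C$ be a compact set of chains. There are $c_0,C_0>0$ with the following property. Suppose $(E,q,w)\in\mathcal C$, $N\ge1$, $0<\theta\le c_0$, $\frac12\le\lambda\le1$, $\delta>0$ and $G\in\mathcal S$ satisfy*

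$$\delta\sum_{l=0}^N\lambda^l\le c_0,\qquad w^TGq=\lambda^2,\qquad \|G-M(A+\theta E)\|\le\delta\lambda^N. \tag{2.5}$$

*Then there is a $C_0\theta$-start, with $\epsilon_0$ as small as we please, for which $x_1,\dots,x_N$ are defined and*

$$C_0^{-1}\theta\delta\lambda^k\le\epsilon_{k+1}/\epsilon_k\le C_0\theta\delta\lambda^k\qquad(0\le k<N). \tag{2.6}$$

*If* (2.5) *holds for every $N$, there is one such start for which* (2.6) *holds for all $k$.*

*Proof.* Implied constants will depend only on $F,U,p,\mathcal C$. The constant $c_0$ is chosen small in terms of them.

We first write down equations for a run. The unknowns are

$$X_k=(H_k,\zeta_k,\xi_{k-1},\eta_k,d_k)\in\mathcal S\times\mathbb R^n\times\mathbb R^n\times p^\perp\times\mathbb R\qquad(0\le k\le N),$$

and we prescribe $X_{N+1}=(0,\delta\lambda^{N+2}q,0,0,0)$. Fix $0<s_0\le\theta\delta^3$. When all of $d_0,\dots,d_N$ are nonzero, define

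$$B_k=A+\theta(E+H_k),\qquad z_k=p+\zeta_k,\qquad v_k=p+\xi_k,\qquad q_k=q+\eta_k,$$

$$s_{k+1}=\theta d_ks_k,\qquad x_k=x^*-s_kz_k,\qquad r_k=-F(x_k)/s_k,\qquad \rho_k=r_k-Az_k.$$

Put $\Phi_k=\Phi(B_k,v_k,r_{k+1},\theta d_k)$. Also put $g_k=\rho_k/\theta-d_k\rho_{k+1}$ for $0\le k<N$, and $g_{-1}=g_N=0$. For $0\le k\le N$ consider

$$\begin{aligned}
H_k&=H_{k+1}+d_k\Phi_k,& z_k&=v_k+\theta d_kz_{k+1},\\
v_{k-1}&=v_k-d_kq_k,\qquad& (E+H_k)q_k&=r_{k+1}+(g_k-g_{k-1})/d_k.
\end{aligned}\tag{2.7}$$

A solution of (2.7) gives a run. To see this, note that $(E+H_{k+1})v_k=g_k$ for $k=N$. If this holds for some $k$, then (2.3) and (2.7) give

$$(E+H_k)v_k=g_k+d_kr_{k+1},\qquad (E+H_k)v_{k-1}=g_{k-1}.$$

So these identities hold for all $k$. For $k<N$ they imply

$$B_kv_k=Av_k+\theta g_k+\theta d_kr_{k+1}=r_k.$$

Since $x_{k+1}-x_k=s_kv_k$, this is (1.1). Moreover $y_k=s_k(B_kv_k-\theta d_kr_{k+1})$, so the updated matrix is $B_k-\theta d_k\Phi_k=B_{k+1}$. This is (1.2).

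Next we separate the linear part of (2.7):

$$\begin{aligned}
H_k&=H_{k+1}+d_kG+R_k^1,& \zeta_k&=\xi_k+\theta d_kp+R_k^2,\\
\xi_{k-1}&=\xi_k-d_kq+R_k^3,\qquad& E\eta_k+H_kq&=A\zeta_{k+1}+R_k^4.
\end{aligned}\tag{2.8}$$

Here

$$R_k=\Big(d_k(\Phi_k-G),\ \ \theta d_k\zeta_{k+1},\ \ -d_k\eta_k,\ \ \rho_{k+1}-H_k\eta_k+\frac{g_k-g_{k-1}}{d_k}\Big).$$

The matrix $E$ maps $p^\perp$ bijectively onto $w^\perp$, and $w^TGq\ge\frac14$. Hence $(\eta,d)\mapsto E\eta+dGq$ is invertible, and by compactness its inverse is uniformly bounded. Thus (2.8) is equivalent to

$$X_k=\Lambda X_{k+1}+\Gamma R_k,$$

with uniformly bounded linear maps $\Lambda,\Gamma$ independent of $k$.

Consider (2.8) with $R=0$ and, for the moment, arbitrary $X_{N+1}$. Multiplying the last equation by $w^T$, we obtain $w^TH_kq=w^TA\zeta_{k+1}$. For $k<N$ the right side equals $w^TA\xi_{k+1}$. Taking differences,

$$d_{k+2}=-\lambda^2d_k\qquad(0\le k\le N-2). \tag{2.9}$$

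Therefore $d_k=O(\lambda^{k-N}\|X_{N+1}\|)$. The sum $\sigma_k=d_k+\dots+d_N$ has the same bound, because it splits into two alternating sums with terms of nonincreasing modulus. We have $H_k=H_{N+1}+\sigma_kG$ and $\xi_{k-1}=\xi_N-\sigma_kq$, and $\zeta_k,\eta_k$ are then bounded by (2.8). Hence

$$\|\Lambda^j\|=O(\lambda^{-j})\qquad(0\le j\le N+1). \tag{2.10}$$

Let $X^0$ be the solution with $R=0$ and the prescribed $X_{N+1}$. The equations for $k=N$ and $k=N-1$ give $d_N^0=\delta\lambda^N=-d_{N-1}^0$. By (2.9) and (2.10),

$$\tfrac12\delta\lambda^k\le|d_k^0|\le\delta\lambda^k,\qquad X_k^0=O(\delta\lambda^k).$$

Finally we restore the remainders. Let $\Omega$ be the compact convex set of sequences with $\|X_k-X_k^0\|\le\frac14\delta\lambda^k$ for $0\le k\le N$. On $\Omega$, for small $c_0$,

$$\tfrac14\delta\lambda^k\le|d_k|\le2\delta\lambda^k,\qquad |\theta d_k|\le\tfrac18,\qquad 0<|s_k|\le\theta\delta^3\lambda^{3k}.$$

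Also the $B_k$ are nonsingular, and all arguments lie in fixed compact sets on which $F$ is continuous and $\Phi$ is Lipschitz. Assumption (c) gives $\rho_k=O(|s_k|)$, whence $g_k=O(\delta^3\lambda^{3k})$. By (2.5), $\Phi_k-G=O(\delta\lambda^k)$. Thus $R_k$ is continuous on $\Omega$ and is $O(\delta^2\lambda^{2k})$.

Consider the map

$$X\longmapsto\Big(X_k^0+\sum_{l=k}^N\Lambda^{l-k}\Gamma R_l(X)\Big)_{k=0}^N .$$

By (2.10) the sum is $O(\delta^2\lambda^k\sum_{l=k}^N\lambda^l)=O(c_0\delta\lambda^k)$. For small $c_0$ the map therefore sends $\Omega$ into itself, and Brouwer's theorem gives a solution of (2.7). Since $\epsilon_k=|s_k|\,\|z_k\|$ and $z_k$ is close to $p$, we obtain (2.6) and the bounds on the start.

If (2.5) holds for all $N$, keep $s_0$ fixed and choose a sequence $N\to\infty$ along which every $X_k$ converges. The bounds above, and the equations (1.1), (1.2), pass to the limit. ∎

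It remains to find chains with $w^TMq=1$, whatever the update may be. We use the following condition on the pattern.

**(T)** No column is full, and there is a tree on $\{1,\dots,n\}$ such that both $(i,j)$ and $(j,i)$ are in the pattern for each edge $ij$.

This holds for every symmetric connected pattern without a full column. It also holds for band patterns with $l\ge1$ subdiagonals, $m\ge1$ superdiagonals and $n>l+m+1$.

**LEMMA 2.5.** *Assume* (T)*. Let $M\in\mathcal S$ satisfy $Mp=Ap$, where $p$ and $Ap$ have no zero entries. Then there is a chain with $w^TMq=1$. If $M\ne A$, there is a continuous path of chains along which $w^TMq$ takes values on both sides of $1$.*

*Proof.* By scaling rows and columns, we may take $p=Ap=\mathbf 1$. Call $w\ne0$ *admissible* if $w^T\mathbf 1=0$, its support is the vertex set of a subtree $\mathcal T$, and the sum $f_{ij}$ of its entries on the $i$ side of each edge $ij$ of $\mathcal T$ is nonzero. Then $f_{ji}=-f_{ij}$ and $\sum_jf_{ij}=w_i$, where the sum is over the neighbors of $i$ in $\mathcal T$.

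Given an admissible $w$ and a vector $q$ with distinct entries, define $E\in\mathcal S$ by

$$(Ex)_i=\frac1{w_i}\sum_jf_{ij}\frac{x_i-x_j}{q_i-q_j}\quad(i\in\mathcal T),\qquad (Ex)_i=\frac{x_i-x_{i'}}{q_i-q_{i'}}\quad(i\notin\mathcal T), \tag{2.11}$$

where $i'$ is the neighbor of $i$ in the direction of $\mathcal T$. Then $E\mathbf 1=0$, $Eq=\mathbf 1$ and $w^TE=0$. If $Ex=0$, removing leaves one at a time shows that $x$ is constant on $\mathcal T$, and hence everywhere. So $E$ has rank $n-1$. If $w^TAq\ne0$, rescaling $w$ gives a chain.

Put $D=M-A$, so that $D\mathbf 1=0$. We seek such a pair $w,q$ with $w^TDq=0$ and $w^TAq\ne0$. Let $\bar A,\bar D$ be the induced maps on $\mathbb R^n/\mathbb R\mathbf 1$; the first is invertible. If $\bar D=\nu\bar A$, then $D-\nu A=\mathbf 1c^T$ for some $c$. Since no column is full, $c=0$, and multiplication by $\mathbf 1$ gives $\nu=0$. Thus $\bar D$ is a multiple of $\bar A$ only when $D=0$.

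Suppose first that $\bar D$ has rank at least two. For generic $q$, the vectors $\bar Dq$ and $\bar Aq$ are independent, and $\bar Dq$ is not parallel to the class of any nonconstant vector of zeros and ones. A generic $w$ orthogonal to $\mathbf 1$ and $Dq$ is then orthogonal neither to $Aq$ nor to any of these vectors. It is therefore admissible, and has the required properties.

Suppose next that the range of $D$ lies in $\operatorname{span}\{\mathbf 1,a\}$ for some vector $a$. The tree is not a star, since no column is full, so it contains a path which we number $1,2,3,4$. We choose $w$ supported on this path as follows.

- If $a_i=a_{i+1}$ for some $i\le3$, take $w=u_i-u_{i+1}$.
- Failing that, if $a_i\ne a_{i+2}$ for some $i\le2$, give $w$ the entries $a_{i+1}-a_{i+2}$, $a_{i+2}-a_i$, $a_i-a_{i+1}$ in positions $i,i+1,i+2$.
- Otherwise take $w=u_1+u_2-u_3-u_4$.

In each case $w$ is admissible and $w^TD=0$, and a generic $q$ has $w^TAq\ne0$.

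This proves the first assertion. If $D\ne0$, we may assume in both cases that $\bar Dq\ne0$. Keep $q$ fixed, and let $E'$ range over the matrices in $\mathcal S$ with $E'\mathbf 1=0$ and $E'q=\mathbf 1$. They form a product of affine spaces, one for each row. Let $\omega(E')^T$ be the first row of the adjugate of $E'$. It spans the left null space when $E'$ has rank $n-1$.

The polynomial $h(E')=\omega(E')^TDq$ is affine in each row separately, and is therefore harmonic. It vanishes at the matrix $E$ just found. It is not identically zero, as we see by using a generic $w\perp\mathbf 1$ in (2.11). By the maximum principle it takes both signs arbitrarily near $E$. A short segment joining two such points, with $w=\omega/(\omega^TAq)$, is the required path. ∎

Call $U$ *self-scaling at* $(A,p)$ if $M(A)=A$, that is, if

$$U(A,p,(1+t)Ap)=(1+t)A+O(t^2).$$

Under (T), Schubert's update is not self-scaling for generic $p$, since row $j$ of its matrix $M(A)$ is parallel to $p^TS_j$. We can now prove the main result.

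**THEOREM 2.6.** *Let the pattern satisfy* (T)*, let $F$ satisfy* (a)–(c)*, and let $U$ be any secant update which is smooth at $(A,p)$ for some $p$. There is $c>0$, depending on $F$ and $U$, such that the following holds for $0<\phi\le1$.*

(i) *For every $N\ge1$, some $\phi$-start gives $\epsilon_k\ge(c\phi/N^2)^k\epsilon_0$ for all $k\le N$.*

*If $U$ is not self-scaling at $(A,p)$, then also:*

(ii) *For every $N\ge1$, some $\phi$-start gives $\epsilon_k\ge(c\phi/N)^k\epsilon_0$ for all $k\le N$.*

(iii) *For every $\kappa>0$, some $\phi$-start gives a Q-superlinearly convergent run with $\epsilon_k\ge e^{-\kappa k^2}$ for all large $k$. The R-order of this run is one.*

*Proof.* The hypotheses persist under small changes of $p$, so we may assume that $p$ and $Ap$ have no zero entries. Apply Lemma 2.5 with $M=M(A)$.

For (i), use the chain with $w^TM(A)q=1$ in Lemma 2.4. Take $G=M(A)$, $\lambda=1$, $\delta=c_0/(N+1)$ and $\theta=c_1\phi\delta$. Since $M(\cdot)$ is Lipschitz near $A$, a small constant $c_1$ ensures (2.5) and $C_0\theta\le\phi$. Then (2.6) gives (i).

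Now let $M(A)\ne A$, and let $\mathcal C$ be the path of Lemma 2.5. By continuity there is $\lambda_0\in[\frac12,1)$ such that, for every sufficiently small $\theta$, the function $w^TM(A+\theta E)q$ takes all values in $[\lambda_0^2,1]$ on $\mathcal C$. Take $\theta=c_1\phi$ with $c_1$ small. For each $\lambda\in[\lambda_0,1]$ we can then choose a chain for which the last two conditions of (2.5) hold with $G=M(A+\theta E)$.

The choice $\lambda=1$, $\delta=c_0/(N+1)$ gives (ii). If $\lambda<1$ and $\delta=c_0(1-\lambda)$, then (2.5) holds for all $N$. We obtain a run with $\epsilon_{k+1}/\epsilon_k\to0$ and

$$\log\epsilon_k=\tfrac12k^2\log\lambda+O(k).$$

Taking $\lambda$ close to $1$ gives (iii). ∎

In (i), $\epsilon_0$ may be taken arbitrarily small. Hence, under the hypotheses of the theorem, no estimate $\epsilon_{k+m}\le C\epsilon_k^\tau$ with fixed $m$, $C$ and $\tau>1$ holds for all starts near $(x^*,A)$. Comparison with Lam's bound gives the following.

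**COROLLARY 2.7.** *Assume* (T)*, let $F$ be linear, and fix $0<\phi\le1$ with $\alpha\phi<1$. Consider the worst case, over all $\phi$-starts, of the number of steps needed to reduce the error by the factor $e^{-\ell}$. As $\ell\to\infty$, this number is at most $(2+o(1))\ell/\log\ell$ for Schubert's update. For every secant update smooth at some $(A,p)$ it is at least $(\frac12-o(1))\ell/\log\ell$, and it is at least $(1-o(1))\ell/\log\ell$ if the update is not self-scaling there.*

*Proof.* Take logarithms in (1.3) and in Theorem 2.6 (i), (ii). ∎

We do not determine the best constant between these limits. For Schubert's update, however, we can dispense with (T) and treat every pattern. A simultaneous permutation of rows and columns puts any pattern in block lower triangular form with irreducible diagonal blocks, of orders $n_1,n_2,\dots$.

**THEOREM 2.8.** *Let $U$ be Schubert's update* (2.2).

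(i) *Suppose every diagonal block is full. On a linear system, every run with nonsingular $B_k$ reaches $x^*$ in at most $2n$ steps. If $F$ satisfies* (a)–(c)*, there is $C$ such that $\epsilon_{k+2n}\le C\epsilon_k^2$ for all $k$ and all starts sufficiently near $(x^*,A)$.*

(ii) *Suppose some diagonal block is not full. Then conclusion* (ii) *of Theorem* 2.6 *holds for some linear system, and for each $\kappa>0$ conclusion* (iii) *holds for some linear system. In both cases $A$ can be taken nonzero in every position of the pattern.*

*Proof.* (i) Let $F$ be linear. On the first block the iteration is Broyden's method, which terminates in $2n_1$ steps by Theorem 2.1. Thereafter the steps vanish on that block, so the iteration on the second block is Broyden's method. Continuing, we reach $x^*$ in at most $2n$ steps.

For nonlinear $F$ we adapt Gay's comparison with a linear run. Lam [9] proves that

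$$\|B_{k+1}-A\|_F\le\|B_k-A\|_F+nL\max(\epsilon_k,\epsilon_{k+1}).$$

By the standard induction [4], all sufficiently close starts therefore satisfy $\alpha\|B_k-A\|_F\le\frac13$ and $\epsilon_{k+1}\le\frac12\epsilon_k$ for every $k$.

Fix $k$, and put $\beta=\epsilon_k^2$ and $e_i=x_i-x^*$. Suppose that the components of $e_i$ in the blocks before the $m$th are $O(\beta)$ for all $i\ge k'$, where $k'=k+2(n_1+\dots+n_{m-1})$. It suffices to prove the same for block $m$ when $i\ge k'+2n_m$.

Let $e_i',p_i',B_i',A'$ denote the parts belonging to block $m$. Put $J(B')=I-(B')^{-1}A'$, which is Lipschitz and has norm at most $\frac12$ on the set $\alpha\|B'-A'\|_F\le\frac13$. Let $\Pi(v)$ be the orthogonal projection onto $v^\perp$. For $i\ge k'$, equations (1.1) and (2.2) give

$$e_{i+1}'=J(B_i')e_i'+O(\beta),\qquad B_{i+1}'-A'=(B_i'-A')\Pi(p_i')+O(\beta/\|p_i'\|), \tag{2.12}$$

the second when $p_i'\ne0$.

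Let $\hat e_i,\hat p_i,\hat B_i$ be the run of Broyden's method for the linear system with matrix $A'$, started from $e'_{k'},B'_{k'}$. It satisfies (2.12) without the remainders, so $\|\hat e_{i+1}\|\le\frac12\|\hat e_i\|\le\|\hat p_i\|$. We claim that

$$\|e_i'-\hat e_i\|=O(\beta),\qquad\|B_i'-\hat B_i\|\,\|\hat e_i\|=O(\beta)\qquad(k'\le i\le k'+2n_m).$$

Assume this for some $i$. The first estimate for $i+1$ follows from (2.12), and hence $p_i'-\hat p_i=O(\beta)$. If $\|\hat p_i\|\le2\|p_i'-\hat p_i\|$, then $\hat e_{i+1}=O(\beta)$ and the second estimate is immediate. Otherwise (2.12) gives

$$\|B_{i+1}'-\hat B_{i+1}\|\le\|B_i'-\hat B_i\|+O(\beta/\|\hat p_i\|),$$

and we multiply by $\|\hat e_{i+1}\|$. This proves the claim.

By Theorem 2.1, $\hat e_i=0$ for $i=k'+2n_m$. Thus $e_i'=O(\beta)$ at that index, and by (2.12) at all later ones.

(ii) Suppose first that the pattern is irreducible, and number the indices so that $(2,1)$ is not in it. Let $A_0$ have unit diagonal and small negative entries in all other allowed positions. Then $A_0^{-1}$ has positive entries. Let $V$ be the plane annihilated by rows $3,\dots,n$ of $A_0$. It is spanned by the first two columns of $A_0^{-1}$.

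The forms $Q_i(x)=x^TS_ix$, $i=1,2$, are positive definite on $V$. Indeed, if $x\in V$ and $S_ix=0$, then row $i$ also annihilates $x$. So $x$ is a multiple of a positive column of $A_0^{-1}$, and must be zero.

We may also assume that $Q_1,Q_2$ are not proportional on $V$. If they are, halve the first column of $A_0$. This doubles the first coordinate of the vectors in $V$, which adds a form of rank one to $Q_1$ and leaves $Q_2$ unchanged.

Choose a generic $p\in V$, and put $a_i=S_ip/p^TS_ip$. Then $p$ has no zero entry, and $a_1-a_2$, which is half the gradient of $\log(Q_1/Q_2)$, does not annihilate $V$. Choose $q\in V$ with $(a_1-a_2)^Tq=1$. Since $a_1^Tp=a_2^Tp=1$, the vectors $p,q$ form a basis of $V$. For $i=1,2$ there is therefore $b_i=S_ib_i$ with $b_i^Tp=0$ and $b_i^Tq=1$.

Given $\lambda\le1$ close to $1$, form $A$ and $E$ from $A_0$ by replacing its first two rows:

$$A:\quad a_1^T+(\lambda^{-2}-1)b_1^T,\ \ a_2^T;\qquad\qquad E:\quad b_1^T,\ \ b_2^T.$$

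Then $A$ is nonsingular and all its allowed entries are nonzero. The null space of $E$ is spanned by $p$, and $Eq=Ap=u_1+u_2$. As $b_1-b_2$ annihilates $V$, the matrix $E$ has a left null vector $w$ with $w_1=-w_2=\lambda^2$. We find $w^TAq=1$, so $(E,q,w)$ is a chain.

For Schubert's update, $M(B)=u_1a_1^T+u_2a_2^T$ for every $B$, and hence $w^TM(B)q=\lambda^2$. Lemma 2.4, with $\lambda=1$ and with $\lambda<1$ respectively, now gives the two conclusions exactly as in Theorem 2.6.

For a reducible pattern, apply this construction to a diagonal block which is not full. Complete $A$ to a nonsingular matrix with all allowed entries nonzero, and extend $x_0-x^*$ and $B_0-A$ by zeros. The steps vanish on all earlier blocks, and later blocks have no effect on the chosen one. The run on that block is therefore unchanged, and its errors are lower bounds for $\epsilon_k$. After reducing $\theta$ by a constant factor we have $\alpha\phi_0<1$. The Frobenius norm of $B_k-A$ does not increase on a linear system, so the whole run is defined, and it converges Q-superlinearly by [9]. ∎

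---

1. R. A. BRUALDI & H. J. RYSER, *Combinatorial Matrix Theory*, Cambridge Univ. Press, 1991.

2. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.

3. C. G. BROYDEN, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.

4. C. G. BROYDEN, J. E. DENNIS & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–246.

5. J. CARLSSON & J. R. CARY, "The hypersecant Jacobian approximation for quasi-Newton solves of sparse nonlinear systems," arXiv:0905.1054, 2009.

6. J. E. DENNIS & E. S. MARWIL, "Direct secant updates of matrix factorizations," *Math. Comp.*, v. 38, 1982, pp. 459–474.

7. J. E. DENNIS & R. B. SCHNABEL, "Least change secant updates for quasi-Newton methods," *SIAM Rev.*, v. 21, 1979, pp. 443–459.

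8. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.

9. B. LAM, "On the convergence of a quasi-Newton method for sparse nonlinear systems," *Math. Comp.*, v. 32, 1978, pp. 447–451.

10. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

11. B. LIU, C. LI & Z. WEN, "The minimum Q-order of BFGS with exact line search is one," arXiv:2609.00596, 2026.

12. E. S. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.

13. D. P. O'LEARY, "Why Broyden's nonsymmetric method terminates on linear equations," *SIAM J. Optim.*, v. 5, 1995, pp. 231–235.

14. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.
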